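\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\id}{\mathrm{id}}
\newcommand{\step}[2]{\medskip\noindent\textsc{Step #1.} \emph{#2}}

\title{Maximal invariants, ranks, and signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical ranks and signs are maximal invariants of groups that generate nonparametric models. We ask what else invariance can produce. For every smoothly connected group of $C^\infty$ diffeomorphisms acting transitively on a simply connected $d$-dimensional manifold, and for every sample size, we show that the maximal invariant has two parts, up to null sets: the linear or circular ranks of at most $d$ scalar functions of the observations, and the joint invariants of a finite-dimensional Lie group, which play the role of signs. Such a group cannot remove an unknown function of two variables without making some distributions indistinguishable. For the model of all smooth positive densities on $\R^d$, no regularity of the group is needed. Every distribution-free statistic that determines its own values on subsamples is a function of the ranks of one scalar variable. Under translation equivariance, that variable is a linear projection or its fractional part. In particular, Monge-Kantorovich ranks on a non-collinear grid are not invariant under any group of transformations of $\R^d$ that generates this model.
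\end{abstract}

\section{Introduction}

Rank-based inference on the real line rests on a fortunate balance. Increasing transformations are numerous enough to carry any positive density to any other, so their invariants are distribution-free. They are also few enough for their maximal invariant, the vector of ranks, to remain informative. Under regularity conditions, conditioning on it attains the semiparametric efficiency bound \cite{HW}. Several multivariate versions of this argument are in use. Componentwise ranks \cite{PS} go with copula models, interdirections \cite{Randles} with linear transformations, and ranks of distances, combined with directions, with spherical and elliptical models \cite{HP}. In each case the group removes only finitely many functions of one variable and finitely many real parameters.

Chernozhukov, Galichon, Hallin and Henry \cite{CGHH} take the univariate and spherical cases as benchmarks for a general notion of ranks and signs, and they trace the importance of both to maximal invariance. Their own construction uses optimal transport in place of a group. The resulting Monge-Kantorovich (MK) ranks are distribution-free over all absolutely continuous laws \cite{HBCM} and give consistent tests of homogeneity and independence \cite{DS,SDH}. The invariance argument has not followed. Gradients of convex functions do not form a group, and in smooth Riemannian settings compositions of optimal maps approximate all diffeomorphisms isotopic to the identity \cite{AG}. Hallin \cite{Hallin} considered a data-dependent class of transformations as a substitute, and later work relies on maximal ancillarity \cite{HBCM,HWZ}. This leaves open whether a better group has been overlooked, either for the family of all densities or for some other multivariate model.

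We answer this question for smoothly connected transitive groups by determining all their invariants. Let such a group act on a simply connected sample space, for instance $\R^d$. Our main result, Theorem \ref{thm:main}, shows that an observation then splits into
\begin{enumerate}[(a)]
\item finitely many scalar coordinates, which enter the maximal invariant exactly through their linear or circular \emph{ranks};
\item a \emph{sign}, on which the group acts through a finite-dimensional Lie group;
\item a remainder, which every invariant ignores.
\end{enumerate}
The same splitting serves for all sample sizes. The group may be infinite-dimensional, and it need not be closed, analytic, or defined by differential equations. The invariants need only be measurable.

Two consequences explain why the list of examples has remained short. First, if such a group admits a two-sample test that is consistent against all alternatives, it removes at most $d$ functions of one variable and finitely many real parameters (Corollary \ref{cor:sep}). This excludes, for example, the hypothesis of independence between two random vectors that are not both scalar. Second, if the group is normalized by rotations and $d\geq3$, the only ranks available on $\R^d$ or $\R^d\setminus\{0\}$ are radial (Corollary \ref{cor:rot}). In this sense the two benchmarks of \cite{CGHH} were the only ones to be had.

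For the family of all smooth positive densities we can dispense with smoothness, transitivity, and even the group. A maximal invariant is \emph{hereditary}: its value on a sample determines its value on each subsample. Theorem \ref{thm:her} shows that every hereditary distribution-free statistic is a function of the ranks of a single scalar variable. If the statistic is also translation equivariant, it sees only one linear projection of the data. The failure of heredity is therefore a necessary feature of MK ranks, and of any translation-equivariant competitor that is distribution-free over this family and uses more than one direction.

We know of no earlier classification of this kind in dimension greater than one. On the line and on the circle, related classifications of groups are due to Alper \cite{Alper} and to Giblin and Markovic \cite{GM}. Cartan \cite{Cartan} classified the primitive infinite Lie pseudogroups; see also \cite{SS}. We do not use that classification, although working with Taylor series of vector fields belongs to its tradition. Joint invariants of finite-dimensional groups are a classical subject \cite{Olver}. Theorem \ref{thm:her} has closer relatives. The use of completeness to describe distribution-free statistics goes back to Bell and coauthors \cite{BBB,Bell}. Part (a) of the theorem is a measure-theoretic counterpart of results of Frasnay \cite{Frasnay} and Cameron \cite{Cameron}, and is close to the work of Ackerman, Freer, Kwiatkowska and Patel \cite{AFKP} on structures with a unique exchangeable law.

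The proof of Theorem \ref{thm:main} starts from the fact that ranks change only at ties. We isolate the directions in which the group can move the points of almost every sample independently of one another. In those directions an invariant can change only across certain hypersurfaces of the sample space. Tangency to such a hypersurface is a functional equation for the infinitesimal transformations of the group. Theorem \ref{thm:web} in the Appendix shows that this equation has too few solutions unless the hypersurface is a tie between scalar functions of two observations.

\subsection*{Notation and conventions}
Smooth means $C^\infty$. Manifolds are smooth, Hausdorff, second countable and without boundary, and simply connected manifolds are connected. Null sets are Lebesgue null in charts. All identities and inclusions between $\sigma$-fields are understood up to null sets. The image of $P$ under $g$ is $g\#P$, and $\cP$ is the family of laws on $\R^d$ with smooth positive densities. A \emph{formal} function, form or vector field at a point has formal power series as coefficients. A smooth object is identified with its Taylor series when it is combined with formal ones, and it is \emph{flat} if that series is zero. For a vector field $\xi$ on $M$, we write $\xi^{(i)}$ for its action on the $i$th factor of $M^n$, and put $\xi^{[n]}=\sum_{i\le n}\xi^{(i)}$.

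\subsection*{Outline}
Section \ref{sec:class} states the classification, and Section \ref{sec:cons} applies it to multivariate models. Section \ref{sec:her} treats hereditary statistics and MK ranks. Appendix \ref{app:web} studies the functional equation, and Appendix \ref{app:proofs} contains the proofs.

\section{Transformation groups, ranks and signs}\label{sec:class}

\subsection{Invariants and generating groups}

Let $G$ be a group of Borel bijections of a manifold $M$ that preserve null sets. It acts on samples by $g(x_1,\dots,x_n)=(gx_1,\dots,gx_n)$.

\begin{definition}[Invariants]
The \emph{invariant $\sigma$-field} $\cI_n(G)$ consists of the Borel sets $A\subseteq M^n$ such that $gA\,\triangle\,A$ is null for every $g\in G$. The group \emph{generates} a family of laws if every member is of the form $g\#P_0$, for one fixed absolutely continuous $P_0$.
\end{definition}

We identify the maximal invariant with $\cI_n(G)$; see \cite[Chapter 6]{LR}. Under independent sampling, an invariant event has the same probability for all members of a generated family.

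A family $(g_u)$ of diffeomorphisms, indexed by a manifold, is \emph{smooth} if $(u,x)\mapsto g_ux$ is smooth. A \emph{path} in $G$ is a smooth family $(g_\tau)$ of elements of $G$, indexed by an open interval containing $0$, with $g_0=\id$. Our assumption is the following.

\begin{itemize}
\item[(G)] $M$ is a simply connected manifold of dimension $d$, and $G$ is a group of smooth diffeomorphisms acting transitively on $M$. The group is \emph{smoothly connected}: each of its elements lies on a path in $G$.
\end{itemize}

\subsection{Linear and circular ranks}

Several coordinates may be measured on a common scale, and a scale may be periodic. The next definition allows for both.

\begin{definition}[Blocks, ranks and chambers]\label{def:ranks}
A \emph{block structure} on $\R^k$ is a partition of $\{1,\dots,k\}$ into blocks $B$, each declared \emph{linear} or \emph{circular}. Put $\Gamma_B=\{0\}$ for a linear block and $\Gamma_B=\Z$ for a circular one. Let $t^1,\dots,t^n\in\R^k$. Two different entries $t^a_i$ and $t^b_j$ are \emph{tied} if $i$ and $j$ belong to the same block $B$ and $t^a_i-t^b_j\in\Gamma_B$. The \emph{ranks} of $(t^1,\dots,t^n)$ are the numbers
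\[
\operatorname{sign}(t^a_i-t^b_j)\quad(i,j\text{ in one linear block}),\qquad
\lfloor t^a_i-t^b_j\rfloor\quad(i,j\text{ in one circular block}).
\]
A \emph{chamber} of $(\R^k)^n$ is a nonempty set consisting of all untied configurations with given ranks.
\end{definition}

Chambers are open and convex. In a linear block, the ranks are equivalent to the usual ranks of the pooled entries. In a circular block, they record the cyclic order modulo one together with winding numbers.

\subsection{Classification of maximal invariants}

\begin{theorem}[Maximal invariants are ranks and signs]\label{thm:main}
Assume {\rm(G)}. There exist an integer $0\le k\le d$, a block structure on $\R^k$, a chamber $C\subseteq\R^k$, a connected finite-dimensional Lie group $L$ acting smoothly, effectively and transitively on a manifold $N$, and a smooth fiber bundle with connected fibers
\[
(t,s):M\longrightarrow C\times N,
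\]
with the following properties.
\begin{enumerate}[\rm(a)]
\item Each $g\in G$ acts by
\[
t_j(gx)=\varphi_{g,B}(t_j(x))\quad(j\in B),\qquad s(gx)=l_g\,s(x).
\]
Here $\varphi_{g,B}$ is an increasing diffeomorphism of $\R$ that commutes with translations by $\Gamma_B$, and $g\mapsto l_g$ is a homomorphism onto $L$.
\item For every $n$, the $\sigma$-field $\cI_n(G)$ is generated by the ranks of $(t(X_1),\dots,t(X_n))$ and the events
\[
\{(s(X_1),\dots,s(X_n))\in A\},\qquad A\in\cI_n(L).
\]
\item The fibers of $s$ and of each $t_j$ are connected. Every diffeomorphism that normalizes $G$ preserves the subbundles $\ker d(t,s)$ and $\ker ds$, and permutes $\ker dt_1,\dots,\ker dt_k$.
\end{enumerate}
\end{theorem}

We call $s(X_i)$ the \emph{sign} of $X_i$. Either factor of $C\times N$ may be a point.

\begin{remark}[Sharpness]
Every block structure and chamber occurs, together with every such action of $L$ on a simply connected $N$. It suffices to take $M=C\times N$ and the group of all transformations of the form (a).
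\end{remark}

\begin{remark}[Scope]
If a group merely contains a subgroup satisfying (G), its invariants are functions of the ranks and signs of that subgroup. If $M$ is connected but not simply connected, paths lift to the universal cover and define a group satisfying (G) there. Invariants on $M$ then lift to functions of its ranks and signs. Intransitive groups are not classified here.
\end{remark}

\subsection{Examples}

\subsubsection*{Univariate and componentwise ranks}
For the increasing diffeomorphisms of $\R$, we have $k=1$ and $N$ is a point. Letting them act separately on each coordinate of $\R^d$ gives $d$ linear blocks. Letting the same map act on both ends of an interval, with $M=\{x_1<x_2\}$, gives one block of size two. The increasing diffeomorphisms that commute with $x\mapsto x+1$ give a circular block.

\subsubsection*{Spherical ranks and signs}
On $\R^d\setminus\{0\}$, $d\ge3$, the increasing radial transformations become transitive once rotations are adjoined. This does not change the spherical family that they generate. One may take $t(x)=\log\|x\|$, $s(x)=x/\|x\|$ and $L=SO(d)$. The maximal invariant consists of the ranks of the norms and of the directions up to a common rotation.

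\subsubsection*{Affine and triangular groups}
For the affine maps of positive determinant, $k=0$ and $s$ is the identity. For the increasing triangular diffeomorphisms, which underlie the Rosenblatt transformation, $t(x)=x_1$ and $N$ is a point. The other $d-1$ coordinates are lost.

\section{Invariance in multivariate models}\label{sec:cons}

\subsection{Nuisance parameters that a group can remove}

\begin{definition}[Separating groups]
The group $G$ is \emph{separating} if, for any two different laws $P,Q$ with smooth positive densities on $M$, there are an $n$ and an event in $\cI_n(G)$ whose probability is not the same under all products $P_1\times\dots\times P_n$ with $P_i\in\{P,Q\}$.
\end{definition}

This is a minimal requirement. If it fails for $P$ and $Q$, every invariant two-sample test has the same rejection probability under $(P,Q)$ as under $(P,P)$, at all sample sizes.

\begin{corollary}\label{cor:sep}
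Assume {\rm(G)} and suppose that $G$ is separating. Then $(t,s)$ is a diffeomorphism, so an element of $G$ is determined by at most $d$ functions of one variable and an element of $L$. If $P_0$ has a smooth positive density, then, at any point and for any $r$, the Taylor polynomials of order $r$ of the densities of $g\#P_0$, $g\in G$, form a set of Hausdorff dimension at most
\[
k(r+2)+\dim L .
\]
\end{corollary}

An arbitrary function of two variables has $(r+1)(r+2)/2$ free Taylor coefficients. Hence no separating group satisfying (G) generates any of the following families of smooth positive densities:
\begin{itemize}
\item all densities on $\R^d$, for $d\ge2$;
\item all product densities on $\R^p\times\R^q$, for $\max(p,q)\ge2$;
\item all centrally symmetric densities on $\R^d\setminus\{0\}$, for $d\ge3$.
\end{itemize}

\subsection{Rotations and the two benchmarks}

A procedure that does not depend on the choice of orthogonal axes should come from a group normalized by rotations.

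\begin{corollary}\label{cor:rot}
Assume {\rm(G)}, with $M=\R^d$ or $M=\R^d\setminus\{0\}$, and suppose that $OGO^{-1}=G$ for all $O\in SO(d)$.
\begin{enumerate}[\rm(a)]
\item If $M=\R^d$ and $d\ge2$, then either every $\cI_n(G)$ is trivial or $G$ is a finite-dimensional Lie group.
\item If $M=\R^d\setminus\{0\}$ and $d\ge3$, then $k\le1$. When $k=1$, the coordinate $t$ is a strictly monotone function of $\|x\|$, and $s$ is either constant or equal to $x/\|x\|$ up to a diffeomorphism.
\end{enumerate}
\end{corollary}

\section{Hereditary statistics and Monge-Kantorovich ranks}\label{sec:her}

We now fix the model $\cP$ and keep only two properties of invariants.

\begin{definition}[Heredity and distribution-freeness]
For $n\geq1$, let $\cA_n$ be a $\sigma$-field of Borel subsets of $(\R^d)^n$. The sequence $(\cA_n)$ is \emph{hereditary} if
\[
\{(X_{i_1},\dots,X_{i_m})\in A\}\in\cA_n
\]
for all $A\in\cA_m$ and all distinct $i_1,\dots,i_m\le n$. It is \emph{distribution-free} if, for every $A\in\cA_n$, the probability $P^n(A)$ does not depend on $P\in\cP$.
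\end{definition}

The invariant $\sigma$-fields of any group generating $\cP$ have both properties. Heredity also holds for the $\sigma$-fields generated by the values of a fixed kernel on all subsamples.

\begin{theorem}[Hereditary distribution-free statistics]\label{thm:her}
Let $(\cA_n)$ be hereditary and distribution-free.
\begin{enumerate}[\rm(a)]
\item There is a Borel function $T:\R^d\to\R$ with null level sets such that, for every $n$, the $\sigma$-field $\cA_n$ is contained in the one generated by the usual ranks of $T(X_1),\dots,T(X_n)$.
\item If each $\cA_n$ is mapped to itself by common translations of the observations, then one can take $T(x)=v^\top x$ or $T(x)=v^\top x-\lfloor v^\top x\rfloor$, for some $v\ne0$.
\item If, in addition, $d\ge2$ and each $\cA_n$ is mapped to itself by common rotations, then every $\cA_n$ is trivial.
\end{enumerate}
\end{theorem}

\begin{remark}
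In (a), $T$ may be a Borel isomorphism, so (a) alone implies no loss of information. The loss comes with (b). The second alternative in (b) is needed for the cyclic order of the $v^\top X_i$ modulo one.
\end{remark}

Given distinct grid points $u_1,\dots,u_n\in\R^d$, the empirical MK vector rank of $X_i$ is $u_{\sigma(i)}$, where the permutation $\sigma$ maximizes $\sum_iX_i^\top u_{\sigma(i)}$; see \cite[Section 4]{CGHH}. The maximizer is unique almost everywhere.

\begin{corollary}\label{cor:MK}
Suppose that the grid is not contained in a line. There is no group $G$ of Borel bijections of $\R^d$ preserving null sets that generates $\cP$ and for which the vector of MK ranks is $\cI_n(G)$-measurable.
\end{corollary}

\appendix

\section{Finite dimensionality for a functional equation}\label{app:web}

We work with formal objects at a point $0$ of a manifold, with tangent space $\mathsf T$. Let $\pi_1,\dots,\pi_p$ be formal submersions, $p\ge2$, and put $K_i=\ker d\pi_i(0)$. Let $a_1,\dots,a_p$ be fixed vectors of formal functions. Denote by $\mathcal U$ the real vector space of tuples $(u_1,\dots,u_p)$ such that
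\begin{equation}\label{eq:web}
u_1+\dots+u_p=0,\qquad u_i=a_i^\top(f_i\circ\pi_i),
\end{equation}
for some vectors $f_i$ of formal functions.

\begin{theorem}\label{thm:web}
The space $\mathcal U$ is finite-dimensional in each of the following cases.
\begin{enumerate}[\rm(a)]
\item $K_i+K_j=\mathsf T$ for all $i\ne j$.
\item $p=2$, and there is a formal one-form $\omega$, vanishing on the fibers of $\pi_1$ and of $\pi_2$, such that $\ker\omega(0)=K_1+K_2$ and $(\omega\wedge d\omega)(0)\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (a) is a version with variable coefficients of the finiteness of the rank of a web, and its proof follows Abel's elimination method; see \cite{PP}. The weights used for (b) are those of nilpotent approximation \cite{RS}. The condition on $\omega\wedge d\omega$ cannot be dropped. If $\omega=d\zeta$ and $a_1=a_2=1$, then $(f(\zeta),-f(\zeta))$ is a solution for every $f$. This exception is the source of ranks.
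\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:web}}

Let $Y$ be a formal vector field tangent to the fibers of $\pi_i$. Then $Y^ju_i=(Y^ja_i)^\top(f_i\circ\pi_i)$. The ring of formal power series is Noetherian, so for all large $c$ there are series $\lambda_j$, independent of $f_i$, such that
\begin{equation}\label{eq:ode}
Y^cu_i=\sum_{j<c}\lambda_jY^ju_i .
\end{equation}
We shall use finitely many fields $Y$, and we fix one $c\ge1$ that works for all of them.

We shall also give the coordinates positive integer weights, in such a way that each $Y$ lowers weighted order by at most one. Write $\hat Y$ for its part of weight $-1$. For a nonzero element of $\mathcal U$, let $m$ be the least weighted order of the $u_i$, and let $q_i$ be the part of $u_i$ of weight $m$. The polynomials $q_i$ are not all zero, and \eqref{eq:web} and \eqref{eq:ode} give
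\[
\textstyle\sum_iq_i=0,\qquad \hat Y^cq_i=0\quad\text{for $Y$ tangent to the fibers of $\pi_i$}.
\]
It suffices to bound $m$, since truncation at a fixed order is then injective on $\mathcal U$.

\medskip\noindent\textsc{Case (a).} Give all coordinates weight one, so that $\hat Y$ is the derivative in the direction $Y(0)$. Fix $i$ and a vector $v$ from a basis of $\mathsf T$. For $j\neq i$, write $v=v_j+v_j'$ with $v_j\in K_j$ and $v_j'\in K_i$, and extend these vectors to fields tangent to the respective fibers. By the binomial formula,
\[
\partial_v^{2c}=A_j\partial_{v_j}^c+A_j'\partial_{v_j'}^c
\]
for some operators $A_j,A_j'$ with constant coefficients. The second term annihilates $q_i$, and the first annihilates $q_j$. Therefore
\[
\partial_v^{2c(p-1)}q_i=\prod_{j\ne i}(A_j\partial_{v_j}^c)\,q_i=-\sum_{l\ne i}\prod_{j\ne i}(A_j\partial_{v_j}^c)\,q_l=0 .
\]
Thus $m\le2c(p-1)\dim\mathsf T$.

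\medskip\noindent\textsc{Case (b).} Choose coordinates $(y,\zeta)$ with $\omega(0)=d\zeta$. Give the components of $y$ weight one and $\zeta$ weight two. If $\omega(Y)=0$, then $Y$ lowers weighted order by at most one, and $\hat Y=\partial_{Y(0)}+b(y)\partial_\zeta$ with $b$ linear. Take finitely many fields, each tangent to one of the two fibrations, whose values span $\ker\omega(0)$. The $c$th power of each $\hat Y$ annihilates $q=q_1=-q_2$.

Since $d\omega$ does not vanish on $\ker\omega(0)$, two of these fields satisfy $\omega([Y_1,Y_2])(0)\ne0$. Then $E=[\hat Y_1,\hat Y_2]$ is a nonzero constant multiple of $\partial_\zeta$. It commutes with $\hat Y_1$ and $\hat Y_2$, so
\[
\hat Y_1^a\hat Y_2^c=\sum_j j!\binom aj\binom cj E^j\,\hat Y_2^{c-j}\hat Y_1^{a-j}.
\]
Suppose that a polynomial $h$ satisfies $\hat Y_2^ch=\hat Y_1^eh=0$ with $e\ge1$. Apply the identity to $h$ with $a=c+e-1$. Only the term $j=c$ survives, so $E^ch$ is annihilated by $\hat Y_1^{e-1}$, as well as by $\hat Y_2^c$. Starting from $h=q$ and $e=c$, we obtain $E^{c^2}q=0$ after $c$ steps. Hence $q$ has degree less than $c^2$ in $\zeta$. Its leading coefficient in $\zeta$ is annihilated by each $\partial_{Y(0)}^c$. It follows that $m\le2c^2+c\dim\mathsf T$. \qed

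\subsection{Four lemmas on smoothly connected groups}

Assume (G). The \emph{velocity} of a path at time $\tau$ is the field $\xi_\tau=(\partial_\tau g_\tau)\circ g_\tau^{-1}$. It is also the initial velocity of the path $\sigma\mapsto g_{\tau+\sigma}g_\tau^{-1}$. By composing, reparametrizing and conjugating paths, one sees that velocities form a $G$-invariant vector space $V^0$. Let $V$ be its closure under locally uniform convergence of all derivatives. Differentiating $(g_\tau)_*\eta$ at $\tau=0$ shows that $V$ is a Lie algebra.

The spaces of values $V(x)=V^0(x)$ have constant dimension by transitivity, so they are tangent to a foliation. Paths move points along its leaves, and therefore $V(x)=T_xM$. By the inverse function theorem, for every $x$ there is a smooth family $(g_y)$ in $G$, defined for $y$ near $x$, with $g_x=\id$ and $g_yx=y$. We call it a \emph{local section}. Local sections also exist for any \emph{quotient} of $M$, by which we mean the image of an equivariant surjective submersion. They show that an invariant field of subspaces of $TM$ or $T^*M$ is a smooth subbundle. Lie derivatives along $V$ preserve the sections of such a subbundle.

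\begin{lemma}\label{lem:stab}
Let $y$ be a point of a simply connected quotient $Y$ of $M$. Every element of the stabilizer $G_y$ lies on a path contained in $G_y$.
\end{lemma}
\begin{proof}
The elements that do so form a subgroup $H$. A smooth family in $G_y$ with a connected index set stays in one coset of $H$. Near any point of $Y$, choose a smooth family with $g_{y'}y=y'$. The maps $y'\mapsto g_{y'}hH$, for $hH\in G_y/H$, are disjoint sections of $G/H\to Y$ and exhaust its fibers. Two sections of this type that agree at a point agree on its component in their common domain. They therefore make $G/H$ a covering space of $Y$. Comparison with these sections shows that paths in $G$ give continuous curves in $G/H$. The covering is thus connected, and $H=G_y$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $\mathcal B$ be a module of formal one-forms at $x$ that is stable under Lie derivatives along $V$. Then $\mathcal B$ is the module of formal sections of a $G$-invariant subbundle of $T^*M$.
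\end{lemma}
\begin{proof}
Put $E_x=\{\beta(x):\beta\in\mathcal B\}$. If $\xi\in V$ vanishes at $x$, then $(\mathcal L_\xi\beta)(x)=\beta(x)\circ d\xi(x)$, so $d\xi(x)$ preserves the annihilator of $E_x$. Along a path fixing $x$ we have $\partial_\tau dg_\tau(x)=d\xi_\tau(x)\,dg_\tau(x)$. By Lemma \ref{lem:stab}, $G_x$ preserves $E_x$. The translates of $E_x$ thus form an invariant subbundle $E$.

Lie derivatives along $V$ act on formal sections of $T^*M/E$, and $V(x)=T_xM$. If some $\beta\in\mathcal B$ had a nonzero class in this quotient, suitable Lie derivatives would lower the order of that class to zero. This contradicts the definition of $E_x$. So $\mathcal B$ consists of formal sections of $E$. It contains all of them, because it contains a formal frame of $E$.
\end{proof}

\begin{lemma}\label{lem:quot}
Suppose that a $G$-invariant foliation has a foliation chart that meets each leaf in at most one plaque. Then its leaf space $Y$ is a simply connected manifold, and $M\to Y$ is a smooth fiber bundle.
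\end{lemma}
\begin{proof}
Translates of the chart give a countable smooth atlas $(U_j)$ of $Y$. For the Hausdorff property we argue as in \cite{BG}. By Baire's theorem, some $y$ lies on none of the boundaries $\partial U_j$. Let $y'\ne y$ lie in $U_j$. Either $y\in U_j$ or $y\notin\overline{U_j}$, and in both cases the two points have disjoint neighborhoods. By transitivity this holds for every $y$. A local section at $y$ gives the trivialization $(y',z)\mapsto g_{y'}z$, where $z$ ranges over the fiber above $y$. The fibers are connected, so the homotopy exact sequence shows that $Y$ is simply connected.
\end{proof}

\begin{lemma}\label{lem:vel}
Let $\Phi:V\to\R^r$ be continuous, linear and onto. For every $e\in\R^r$ there is a path in $G$ whose velocities all satisfy $\Phi(\xi_\tau)=e$.
\end{lemma}
\begin{proof}
By density, $\Phi(V^0)=\R^r$. Choose paths $g^1,\dots,g^r$ whose initial velocities are mapped to a basis, and set $g_u=g^1_{u_1}\cdots g^r_{u_r}$. The matrix $A(u)$ with columns $\Phi((\partial_{u_i}g_u)\circ g_u^{-1})$ is smooth and is invertible near $0$. Solve $u'=A(u)^{-1}e$ with $u(0)=0$, and take the path $g_{u(\tau)}$.
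\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Call a bounded $\cI_n(G)$-measurable function $F$ an \emph{invariant}. Differentiating along paths and passing to the closure gives, in the sense of distributions,
\begin{equation}\label{eq:inv}
\xi^{[n]}F=0\qquad(\xi\in V).
\end{equation}

\step{1}{We discard the directions that all invariants ignore.}
For an invariant $F$ and a smooth, compactly supported signed density $\theta$ on $M^{n-1}$, put
\[
m_{F,\theta}(x)=\int F(x,y)\,\theta(dy).
\]
By \eqref{eq:inv}, $\xi m_{F,\theta}=m_{F,\theta'}$, where $\theta'$ is the Lie derivative of $\theta$ along $\xi^{[n-1]}$. All iterated derivatives along $V$ are therefore bounded. Since $V$ spans $TM$, the function $m_{F,\theta}$ has a smooth version. Moreover $m_{F,\theta}\circ g=m_{F,g^*\theta}$.

Let $W_x$ be the common kernel of the differentials at $x$ of all these functions, for all $n$. It is an invariant subbundle. Locally it is tangent to the level sets of finitely many $m_{F,\theta}$ with independent differentials. These functions are globally defined and constant on leaves, so Lemma \ref{lem:quot} applies. We obtain a bundle $\pi:M\to M'$ whose connected fibers are tangent to $W$. (The construction imitates Molino's basic fibration \cite{Molino}.)

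If $w$ is tangent to $W$, testing against product densities gives $w^{(1)}F=0$. Permuting the arguments of $F$ gives $w^{(i)}F=0$ for all $i$. Hence $F=F'\circ(\pi,\dots,\pi)$ almost everywhere, where $F'$ is an invariant of the induced group on $M'$. Conversely, invariants on $M'$ pull back to invariants on $M$. The induced group satisfies (G), and $m_{F,\theta}=m_{F',\pi_*\theta}\circ\pi$. Replacing $M$ by $M'$, we may assume that
\begin{equation}\label{eq:W}
W=0 .
\end{equation}
We shall then construct $(t,s)$ as a diffeomorphism.

\step{2}{We isolate the infinite-dimensional part of the action.}
Fix $x$. Let $\mathcal B$ consist of the formal one-forms $\beta$ at $x$ for which $\{\beta(\xi):\xi\in V\}$ is finite-dimensional over $\R$. This is a module. It is stable under Lie derivatives along $V$, because $(\mathcal L_\eta\beta)(\xi)=\eta(\beta(\xi))-\beta([\eta,\xi])$. Let $D\subseteq TM$ be the annihilator of the subbundle given by Lemma \ref{lem:ext}, and let $k$ be its rank. By transitivity, $D$ does not depend on $x$. The fields in $V$ that are tangent to $D$ form a closed ideal $V_D$.

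We claim that $V/V_D$ is finite-dimensional. Let $u$ denote the section of $TM/D$ induced by a field in $V$. The Taylor series at $x$ of these sections form a finite-dimensional space. So, for some $r$, the $r$-jet of $u$ at $x$ determines its $(r+1)$-jet. By transitivity this holds everywhere, and the space of $r$-jets has constant dimension. Choose $u_1,\dots,u_q$ whose $r$-jets form a basis near a given point. There $j^{r+1}u=\sum_lc_l\,j^{r+1}u_l$ with smooth $c_l$. Differentiating the corresponding identity for $r$-jets gives $\sum_l dc_l\otimes j^ru_l=0$, so the $c_l$ are locally constant. The set where $j^ru=0$ is therefore open and closed. This proves the claim.

The claim and the definition of $D$ give the following property, at every point:
\begin{equation}\label{eq:star}
\text{if $\beta$ is a formal one-form and $\beta|_D\ne0$, then }\dim\{\beta(\xi):\xi\in V_D\}=\infty .
\end{equation}

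Let $Z_n\subseteq M^n$ be the closed invariant set of points at which the evaluation map $V_D\to D_{x_1}\oplus\dots\oplus D_{x_n}$ is not onto. We show that \emph{$Z_n$ is contained in a countable union of smooth hypersurfaces}. If $k=0$ it is empty, so let $k\ge1$.

Use local frames of $D$, and suppose that all $nk\times nk$ minors of the evaluation map are flat at some point. Linear algebra over the fraction field of the power series ring then gives formal vectors $\beta_i$, not all zero, with
\[
\sum_i\beta_i(x_1,\dots,x_n)^\top\xi(x_i)=0\qquad(\xi\in V_D).
\]
Say $\beta_1\neq0$. Choose a monomial in $x_2,\dots,x_n$ whose coefficient $\beta(x_1)$ in $\beta_1$ is nonzero. Extracting this coefficient expresses $\beta(x_1)^\top\xi(x_1)$ linearly in finitely many Taylor coefficients of $\xi$ at the other points. This contradicts \eqref{eq:star}. Hence, near each point, $Z_n$ lies in the zero set of a minor $f$ that is nowhere flat. That zero set is covered by the hypersurfaces $\{\partial^\gamma f=0,\ d\partial^\gamma f\ne0\}$, where $\gamma$ ranges over multi-indices.

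In particular $Z_n$ is null. By transitivity $Z_1$ is empty, so $V_D(x)=D_x$ for all $x$, and $D$ is integrable.

\step{3}{We find the candidates for rank coordinates.}
Call a line subbundle $\Lambda\subseteq T^*M$ \emph{ordinal} if it is $G$-invariant, its kernel is integrable, and it does not annihilate $D$. Locally it is spanned by a differential $dt$. For $\xi\in V$ the form $d(\xi t)=\mathcal L_\xi dt$ is a section of $\Lambda$, so $\xi t$ is locally a function of $t$.

Distinct ordinal bundles have linearly independent restrictions to $D$. Indeed, take a minimal dependent family. By transitivity, it is minimally dependent at every point, and its lines are pairwise distinct at every point. So locally $\sum_ja_j\,dt_j|_D=0$, with smooth nonvanishing $a_j$. For $\xi\in V_D$, the series $u_j=a_j\,\xi t_j$ satisfy \eqref{eq:web} with $\pi_j=t_j$. Theorem \ref{thm:web}(a) now contradicts \eqref{eq:star}. There are therefore at most $k$ ordinal bundles.

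\step{4}{There are exactly $k$ ordinal bundles.}
Otherwise $D$ has a nonvanishing local section $w$ that is annihilated by all of them. We shall prove that $w^{(1)}F=0$ for every invariant $F$. This gives $wm_{F,\theta}=0$ for all $F$ and $\theta$, contrary to \eqref{eq:W}.

Outside $Z_n$, the field $w^{(1)}$ is locally a smooth combination of fields $\xi^{[n]}$, so $w^{(1)}F=0$ there. Take a compact coordinate box in which $w^{(1)}$ is a coordinate field, and project along that field. The part of $Z_n$ in the box has compact projection. If this projection is null, then $F$ is almost everywhere constant on almost every flow segment in the box, as required. Suppose that it is not null. By Step 2 and Sard's theorem, there is a hypersurface $\Sigma$, with a smooth nonvanishing conormal $\alpha=(\alpha_1,\dots,\alpha_n)$, such that
\[
S=\{z\in Z_n\cap\Sigma:\ \alpha_1(w)\ne0\text{ at }z\}
\]
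has positive measure in $\Sigma$.

At a density point of $Z_n\cap\Sigma$ in $\Sigma$, every $\xi^{[n]}$ with $\xi\in V$ is tangent to $\Sigma$. For otherwise some path would move $\Sigma$ transversally there and sweep out a subset of $Z_n$ of positive measure in $M^n$.

Let $\pi_i:\Sigma\to M$ be the projections, and put $\omega=\pi_1^*\alpha_1$. Pass to a subset of $S$ of positive measure on which $J=\{i:\alpha_i\ne0\}$ is constant, and on which $\omega\wedge d\omega$ is either always zero or never zero. Let $z=(x_1,\dots,x_n)$ be a point of this subset that is also a density point of it. A smooth function that vanishes almost everywhere on the subset is flat at $z$, since a nonzero leading term would keep it from vanishing on a small open cone. Thus, as formal series at $z$,
\begin{equation}\label{eq:wall}
\alpha_i=0\quad(i\notin J),\qquad \sum_{i\in J}\alpha_i(\xi\circ\pi_i)=0\quad(\xi\in V).
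\end{equation}
We have $1\in J$, and $J\ne\{1\}$ because $V(x_1)=T_{x_1}M$. All $\pi_i$ are therefore submersions at $z$.

Suppose that $|J|\ge3$. Then $(\pi_i,\pi_j)$ is a submersion at $z$ for $i\ne j$, which means that $K_i+K_j=T_z\Sigma$. By Theorem \ref{thm:web}(a), the series $\alpha_1(\xi\circ\pi_1)$ span a finite-dimensional space. Composing them with a local right inverse of $\pi_1$ contradicts \eqref{eq:star}, because $\alpha_1(w)\ne0$.

We may thus assume that $J=\{1,2\}$. Formally $\omega=-\pi_2^*\alpha_2$, so $\omega$ vanishes on the fibers of both projections. At $z$, its kernel is the hyperplane $K_1+K_2$. If $\omega\wedge d\omega\neq0$ at $z$, Theorem \ref{thm:web}(b) gives the same contradiction.

In the remaining case $\omega\wedge d\omega$ is flat at $z$. By the formal Frobenius theorem, $\lambda\omega=d\zeta$ for formal functions $\zeta$ and $\lambda$, with $\lambda(z)\ne0$. Since $\zeta$ is constant along both fibrations, $\zeta=t\circ\pi_1=t'\circ\pi_2$ for formal functions $t$ at $x_1$ and $t'$ at $x_2$. Then $dt\circ\pi_1=\lambda\alpha_1$ and $dt'\circ\pi_2=-\lambda\alpha_2$, and \eqref{eq:wall} becomes
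\[
(\xi t)\circ\pi_1=(\xi t')\circ\pi_2\qquad(\xi\in V).
\]
This series is constant along both fibrations, whose tangent fields generate $\ker\omega$. Hence $d(\xi t)\wedge dt=0$. The module generated by $dt$ is therefore stable under $V$, and Lemma \ref{lem:ext} extends it to an invariant line bundle $\Lambda$. The Frobenius condition for $\Lambda$ holds at $x_1$, so it holds everywhere by transitivity. Finally, $\Lambda_{x_1}$ is spanned by $\alpha_1(z)$, which does not annihilate $w$. So $\Lambda$ is ordinal, contrary to the choice of $w$.

\step{5}{We construct the rank coordinates and the blocks.}
The foliation defined by an ordinal bundle has no holonomy. To see this, take a loop in a leaf and a path in $G$ that moves its base point transversally. The images of the loop are closed lifts of it to all nearby leaves.

Haefliger's theorem states that a $C^2$ foliation of codimension one with a null-homotopic closed transversal has a leaf with nontrivial holonomy \cite[Chapter VII]{CL}. Since $M$ is simply connected, our foliation has no closed transversal and is transversely orientable. A leaf meeting a foliation chart in two plaques would produce a closed transversal. So Lemma \ref{lem:quot} applies, and the leaf space is a line. (For $d=1$ this is immediate.) We obtain equivariant submersions $t_1,\dots,t_k$ onto $k$ lines. On each line, $G$ acts transitively by increasing diffeomorphisms, and every $\xi\in V$ projects to a vector field.

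Call two points $a,b$ of the disjoint union of these lines \emph{linked} if the evaluations $\xi\mapsto\xi(a)$ and $\xi\mapsto\xi(b)$ are proportional on $V$. We claim that
\begin{equation}\label{eq:interp}
\text{evaluation at pairwise unlinked points $a_1,\dots,a_m$ maps $V_D$ onto $\R^m$.}
\end{equation}
Take a counterexample with $m$ minimal. Each single evaluation is nonzero on $V_D$, so $m\ge2$, and some $\eta\in V_D$ vanishes at none of the $a_l$. Use the flow time of $\eta$ as a coordinate near each $a_l$. A field in $V$ then gives a vector $f=(f_1,\dots,f_m)$ of Taylor series in one variable, with bracket $[f,h]_l=f_lh_l'-h_lf_l'$. Let $\mathcal F$ be the Lie algebra obtained from $V_D$. It contains $(1,\dots,1)$, so it is closed under differentiation. It is infinite-dimensional by \eqref{eq:star}. By minimality, there is a relation $\sum_lc_lf_l(0)=0$ on $\mathcal F$ that is unique up to a factor and has all $c_l\ne0$.

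If $h\in\mathcal F$ and $h(0)=0$, then $[f,h]_l(0)=f_l(0)h_l'(0)$. So $(c_lh_l'(0))_l$ is again a relation, and $h_l'(0)$ does not depend on $l$. Now $\mathcal F$ contains a nonzero element of order at least two. Differentiating it, we get $h\in\mathcal F$ with $h(0)=h'(0)=0$ and $h''(0)\ne0$. The preceding observation, applied to $h'$, gives $h''(0)=(\lambda,\dots,\lambda)$. Apply it next to $[f,h]$, whose derivative at zero is $\lambda f(0)$. This gives $f_1(0)=f_2(0)$ for all $f\in\mathcal F$, and hence $f_1=f_2$ by differentiation. Finally, let $f$ come from any field in $V$, and put $\delta=f_1-f_2$. Since $V_D$ is an ideal, $\delta h_1'=h_1\delta'$ for all $h\in\mathcal F$. Taking first $h_1=1$ and then a nonconstant $h_1$ gives $\delta=0$. So $a_1$ and $a_2$ are linked, and \eqref{eq:interp} follows.

Suppose that $a$ and $b$ are linked. The velocities of a path fixing $a$ vanish at $b$, so the path fixes $b$. By Lemma \ref{lem:stab} and symmetry, $G_a=G_b$. Thus $ga\mapsto gb$ is an equivariant bijection between the two lines, and local sections show that it is a diffeomorphism. Conversely, an equivariant diffeomorphism maps each point to a linked point.

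Let $\Gamma$ be the group of equivariant diffeomorphisms of one line. It acts freely, by transitivity of $G$. An orbit $\Gamma a$ has no accumulation point, since every field vanishing at $a$ would be flat at such a point, contrary to \eqref{eq:star}. So $\Gamma$ is either trivial or generated by the element that takes $a$ to the next point of its orbit. In the second case, a smooth change of coordinate turns this generator into $a\mapsto a+1$.

Put two indices in the same block when their lines are equivariantly diffeomorphic, and identify the lines of each block by such diffeomorphisms. Then $G$ acts on $t=(t_1,\dots,t_k)$ as in part (a). Two entries are linked exactly when they are tied in the sense of Definition \ref{def:ranks}.

\step{6}{We construct the sign.}
By Steps 3 and 4, $dt$ maps each $D_x$ isomorphically onto $\R^k$. So $C=t(M)$ is an open orbit, and its points have no tied coordinates. The group preserves chambers, and by \eqref{eq:interp} its orbits in a chamber are open. Hence $C$ is a whole chamber.

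Fix $c\in C$. The map $V\to(V/V_D)\times\R^k$ that records the class of a field and its projected value at $c$ is onto. Lemma \ref{lem:vel} gives $k$ paths with all velocities in $V_D$ that move $c$ in independent directions. Composing them, we obtain a smooth family $(g_{c'})$, for $c'$ in a neighborhood $U$ of $c$, that preserves every leaf of $D$ and satisfies $g_{c'}c=c'$. The map $(c',z)\mapsto g_{c'}z$ is a diffeomorphism from $U\times t^{-1}(c)$ to $t^{-1}(U)$, and it sends each $U\times\{z\}$ into a leaf. So $t$ is a fiber bundle on which $D$ is a complete flat connection. Since $C$ is convex, parallel transport gives a diffeomorphism $(t,s):M\to C\times N$ for which the fibers of $s$ are the leaves of $D$.

The group $G$ acts on $N$, and $V$ projects onto a finite-dimensional Lie algebra $\mathfrak l\cong V/V_D$ of vector fields on $N$. By Lemma \ref{lem:vel}, the flow of each field in $\mathfrak l$ exists on all of $N$ for a positive time and is induced by elements of $G$. These fields are therefore complete. By Palais' theorem \cite{Palais}, a finite-dimensional Lie algebra of complete vector fields comes from an effective smooth action of a connected Lie group $L$. The image of $G$ contains the flows that generate $L$. Conversely, a path in $G$ induces the flow of a smooth curve in $\mathfrak l$, and that flow lies in $L$. This proves (a).

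\step{7}{Conclusion.}
Let $\Omega\subseteq C^n$ be a chamber. By \eqref{eq:interp}, the fields $\xi^{[n]}$ with $\xi\in V_D$ span all the directions of $\Omega$ at each point of $\Omega\times N^n$. By \eqref{eq:inv}, an invariant agrees almost everywhere on $\Omega\times N^n$ with a function on $N^n$. Since $G$ preserves $\Omega$ and maps onto $L$, that function is $\cI_n(L)$-measurable. Countably many chambers cover $C^n$ up to a null set. This proves one inclusion in (b), and the other follows from (a).

The fibers listed in (c) are connected by construction. The subbundles $W$ and $D$ and the set of ordinal bundles were defined from $G$ alone, which gives the rest of (c). \qed

\subsection{Proofs of Corollaries \ref{cor:sep} and \ref{cor:rot}}

Suppose that the fibers of $(t,s)$ have positive dimension. In a product chart, add to a smooth positive density a small, nonzero, smooth function of compact support whose integral along each fiber is zero. This gives two different laws with the same image under $(t,s)$. By Theorem \ref{thm:main}(b), $G$ is not separating. So for a separating group the connected fibers are points, and $(t,s)$ is a diffeomorphism.

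The density of $g\#P_0$ is $(p_0\circ g^{-1})\,|\det dg^{-1}|$, where $p_0$ is the density of $P_0$. Its $r$-jet at $x$ is a smooth function of $l_g$ and of the $(r+1)$-jets of the maps $\varphi_{g,B}^{-1}$ at the $k$ numbers $t_j(x)$. These parameters lie in a manifold of dimension $k(r+2)+\dim L$. This proves Corollary \ref{cor:sep}.

For Corollary \ref{cor:rot} we use Theorem \ref{thm:main}(c). In case (a), the connected group $SO(d)$ fixes the origin and permutes the finitely many hyperplanes $\ker dt_j(0)$. It must preserve each of them, so $k=0$. It also preserves $\ker ds(0)$, which is therefore $\R^d$ or $\{0\}$. Accordingly, $N$ is a point or $s$ is a diffeomorphism conjugating $G$ to $L$.

In case (b), the rotations fixing $x$ form a connected group whose only proper nonzero invariant subspaces are $\R x$ and $x^\perp$. Hence $\ker dt_j(x)=x^\perp$ and $k\le1$. If $k=1$, then $\ker ds(x)$ is not contained in $x^\perp$, so it is $\R x$ or $\R^d$. The fibers of $s$ are connected, so they are the rays or the whole space. \qed

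\subsection{Proof of Theorem \ref{thm:her}}

\step{1}{Each $\cA_n$ has finitely many atoms.}
Let $f$ be bounded and symmetric, with $\int f\,dP^n=0$ for all $P\in\cP$. Since $\cP$ is convex, polarization gives $\int f\,dP_1\cdots dP_n=0$ for all $P_i\in\cP$. Smooth positive densities are dense in $L^1$ among all densities, so $f=0$ almost everywhere. Fix $\mu\in\cP$. For $A\in\cA_n$, it follows that
\[
\sum_{\sigma\in S_n}1_A(x_{\sigma(1)},\dots,x_{\sigma(n)})=n!\,\mu^n(A)\quad\text{almost everywhere}.
\]
Thus every nonnull event has probability at least $1/n!$, and its permuted copies cover almost all samples. So $\cA_n$ has finitely many atoms, and $S_n$ permutes them transitively. By heredity, the atom containing a sample determines, almost everywhere, the atom containing each subsample.

\step{2}{We choose compatible atoms.}
Take a sequence $x_1,x_2,\dots$ for which these countably many almost sure relations hold on all finite subsamples. By Ramsey's theorem, there are infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that all $n$-tuples with increasing indices in $I_n$ lie in one atom $A_n$. Consequently, for almost every element of $A_n$, each increasing subtuple of length $m$ lies in $A_m$.

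\step{3}{We attach uniform labels.}
Let $X_1,X_2,\dots$ be independent with law $\mu$. Given $n$, choose $\sigma$ uniformly among the permutations with $(X_{\sigma(1)},\dots,X_{\sigma(n)})\in A_n$, and put $U_{\sigma(j)}=j/n$. The $n$ pairs $(X_i,U_i)$ are exchangeable. Along a subsequence, their finite-dimensional laws converge to those of an infinite exchangeable sequence. In the limit the $X_i$ are independent with law $\mu$, and the $U_i$ are independent and uniform on $[0,1]$. The identity
\[
\mathrm E\Big[1_{A_m^c}(X_1,\dots,X_m)\prod_{i<m}(U_{i+1}-U_i)_+\Big]=0
\]
passes to the limit, because the law of the $X_i$ is fixed and $1_{A_m^c}$ can be approximated in $L^1(\mu^m)$ by bounded continuous functions.

By de Finetti's theorem, we may condition on the directing measure and assume that the pairs are independent and identically distributed. The two marginal laws and the displayed identities are preserved. So, almost surely, listing $X_1,\dots,X_n$ in increasing order of their labels gives an element of $A_n$. The atom containing $(X_1,\dots,X_n)$ is therefore a function $b_n(U_1,\dots,U_n)$ of the ranks of the labels.

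\step{4}{The label is a function of the observation.}
If all $\cA_n$ are trivial, there is nothing to prove. Otherwise, take an $n$ for which $\cA_n$ is nontrivial. The stabilizer $H$ of $A_n$ is then a proper subgroup of $S_n$. We claim that
\begin{equation}\label{eq:inj}
\Pr\{b_n(u,U_2,\dots,U_n)\ne b_n(u',U_2,\dots,U_n)\}>0
\end{equation}
whenever $0\le u<u'\le1$ and $(u,u')\ne(0,1)$. Suppose that $u'<1$. For each $j\le n$, there is positive probability that $j-1$ of the other labels lie in $(u,u')$ and the rest lie above $u'$. If \eqref{eq:inj} failed, $H$ would contain all the cycles $(1\,2\,\cdots\,j)$. These generate $S_n$, a contradiction. The case $u>0$ is symmetric.

Redraw $U_1$ from its conditional law given $X_1$, independently of everything else. This does not change the atom containing the sample. By \eqref{eq:inj}, the new label equals the old one almost surely. Hence $U_1=T(X_1)$ for a Borel function $T$, whose level sets are null because $U_1$ is uniform. This proves (a).

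\step{5}{Translations and rotations.}
Translations act continuously in $L^1(\mu^n)$ and permute finitely many atoms, so they fix each atom. By Fubini's theorem, the atom containing $(x,y_2,\dots,y_n)$ is almost everywhere of the form $f(y_2-x,\dots,y_n-x)$. Consider atom-valued functions of $(y_2,\dots,y_n)$, with distance given by the $\mu^{n-1}$-probability of disagreement, and define
\[
\Psi(x)=f(y_2-x,\dots,y_n-x),\qquad \Phi(u)=b_n(u,T(y_2),\dots,T(y_n)).
\]
Both maps are continuous, and $\Psi=\Phi\circ T$ almost everywhere. By \eqref{eq:inj}, $K=\Phi([0,1])$ is an arc if $\Phi(0)\ne\Phi(1)$ and a circle otherwise. By continuity, $\Psi$ takes all its values in $K$.

Now $\Psi(x)=\Psi(x')$ exactly when $x-x'$ belongs to the closed subgroup $S=\{x:\Psi(x)=\Psi(0)\}$. The connected Lie group $\R^d/S$ is nontrivial and injects continuously into $K$, so it is a line or a circle. Thus $\Psi(x)$ is a continuous injective function of $v^\top x$, or of $v^\top x$ modulo one, for some $v\neq0$.

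If $K$ is an arc for some $n$ with nontrivial $\cA_n$, then $T$ is almost everywhere a strictly monotone function of $v^\top x$, and (b) follows. Otherwise $\Phi(0)=\Phi(1)$ for every such $n$. Each $b_n$ then depends only on the cyclic order of the labels. That order agrees with, or reverses, the cyclic order of the $v^\top X_i$ on the line or modulo one. This proves (b).

Under the assumption of (c), the connected group $SO(d)$ also fixes each atom, so it preserves $S$. The identity component of $S$ is the hyperplane $v^\perp$, which is impossible for $d\ge2$. Hence no $\cA_n$ is nontrivial. \qed

\subsection{Proof of Corollary \ref{cor:MK}}

Suppose that such a group exists. MK ranks are translation invariant, so we may adjoin the translations to it. By Theorem \ref{thm:her}(b), the optimal permutation is almost everywhere a function of $v^\top X_1,\dots,v^\top X_n$.

The samples for which the identity permutation is optimal form a closed convex cone. Its permuted copies cover the sample space, so it has nonempty interior. For $e\perp v$, the cone is invariant up to null sets, and hence exactly invariant, under $x_i\mapsto x_i+\lambda e$ for any single $i$. Letting $\lambda\to\infty$ gives $e^\top u_i=\max_je^\top u_j$. This holds for every $i$ and every $e\perp v$, so the grid lies on a line. \qed

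\end{document}
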